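# The price of space-free rows in multi-row facility layout

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal multi-row facility layouts generally contain empty space, and space is expensive to model. Hungerländer and Anjos obtained good computational results by inserting spaces into the shortest row only. We ask how many of the $m\ge2$ rows can be kept space-free, that is, packed without gaps from a common left origin, while the optimal cost grows by a bounded factor. We answer this question for nonnegative weights, horizontal distances and free assignment of departments to rows. With two rows and arbitrary lengths, confining the spaces to the shorter row costs a factor of at most 3, and this constant is best possible. For arbitrary lengths this is the only bounded case. For equal lengths, the worst-case factor for $s\ge1$ space-free rows lies between $s$ and $36s$ if $s\le\lfloor m/2\rfloor+1$, and otherwise it grows linearly with the number of departments. In particular, for equal lengths, spaces in a single row suffice up to a constant factor if and only if $m\le4$.

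**Key Words:** Facilities planning and design, row layout, spacing departments, worst-case analysis, zero-sum sequences.

## 1 Introduction

Row layout problems ask for an arrangement of departments along parallel rows in which pairs with heavy traffic are close together. They model, for example, machines along a transport path and rooms along a corridor.

An instance of the Multi-Row Facility Layout Problem (MRFLP) has $m\ge2$ rows, $n$ departments of lengths $\ell_i>0$, and weights $c_{ij}\ge0$. A *layout* gives each department a row and a center $x_i\ge\ell_i/2$, such that the open intervals $I_i=(x_i-\ell_i/2,\,x_i+\ell_i/2)$ are disjoint within each row. Its cost is $\sum_{i<j}c_{ij}|x_i-x_j|$. The case $m=2$ is the Double-Row Facility Layout Problem (DRFLP).

A row is *space-free* if it is empty or its departments follow one another without gaps, starting at the origin. Requiring this of every row gives the Space-Free Multi-Row Facility Layout Problem (SF-MRFLP). Hungerländer and Anjos [10] reduce the (MRFLP) with integer lengths to the (SF-MRFLP) by adding spacing departments of weight zero. These make the model large, so in Sections 5.3 and 5.4 of [10] they add a few spaces to the shortest row and leave all other rows space-free. In their double-row tests very little is lost.

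This raises the question of how many rows need spaces at all. For $0\le s\le m$, let $v_s$ be the least cost of a layout in which rows $1,\dots,s$ are space-free. Then
$$v_0\le v_1\le\dots\le v_m,$$
where $v_0$ is the value of the (MRFLP) and $v_m$ that of the (SF-MRFLP). No method that puts spaces into only one row can do better than $v_{m-1}$. The *price of $s$ space-free rows* is
$$\rho(m,s)=\inf\{\gamma:\ v_s\le\gamma v_0\text{ for all instances with $m$ rows}\},$$
with $\inf\emptyset=\infty$. We write $\rho^{=}(m,s)$ for the same quantity over instances with equal lengths.

**Toy Example.** Take two rows and six departments of lengths $7,5,3,1,1,1$. Let $c_{12}=c_{23}=1$ and $c_{14}=c_{25}=c_{36}=H$, where $H$ is large. Figure 1 shows two layouts in which each heavy pair has a common center.

- Layout a) has cost $v_0=4+3=7$. It has a gap between departments in each row.
- Layout b) has cost $v_1=6+3=9$. Its first row is space-free.
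- If both rows are space-free, the heavy pairs cannot all be aligned. Hence $v_2$ tends to infinity with $H$.

```
a)  row 1:  11111115.333        b)  row 1:  1111111222226.
    row 2:  ...4.222226.            row 2:  ...4.....5.333
```
Figure 1: Each character is one unit of length, and dots are empty space.

Our contribution is to determine all pairs $(m,s)$ with $1\le s\le m$ for which the price is finite, both for arbitrary and for equal lengths. Table 1 lists the results. As far as we know, the problems between the (MRFLP) and the (SF-MRFLP) have not been analyzed before.

Table 1: The price of $s$ space-free rows among $m\ge 2$ rows.

| Lengths | Parameters | Price | Reference |
|---|---|---|---|
| arbitrary | $m=2$, $s=1$ | exactly $3$ | Theorems 3 and 5 |
| arbitrary | $m\ge3$ or $s\ge2$ | $\infty$ | Theorem 6 |
| equal | $s\le\lfloor m/2\rfloor+1$ | between $s$ and $36s$ | Theorem 9 |
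| equal | $s\ge\lfloor m/2\rfloor+2$ | $\infty$, linear in $n$ for fixed $m$ | Theorem 10 |

Section 2 reviews earlier work and collects some standard tools. Section 3 treats arbitrary lengths, Section 4 treats equal lengths, and Section 5 lists open questions.

## 2 Previous Results and Basic Tools

### 2.1 Spaces in Row Layout Problems

The (DRFLP) models of Chung and Tanchoco [5] and Amaral [2] handle space through continuous position variables. Space-free models are due to Amaral [1] for two rows and to Hungerländer and Anjos [9] for several rows. Fischer, Fischer and Hungerländer [8] give stronger exact methods for both variants, and Dahlbeck, Fischer and Fischer [6] give combinatorial lower bounds.

The work closest to ours restricts the spaces while preserving an optimal solution. For integer lengths, some optimal layout lies on the half grid [10, Theorem 2]. For unit lengths, spaces of unit length suffice [10, Lemma 4]. Anjos, Fischer and Hungerländer [3] prove the latter fact and determine how many unit spaces must be added. These results limit the size and number of the spaces, whereas we limit the rows in which they occur.

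A different comparison of optimal values appears in [7], which relates the single-row optimum to the double-row optimum and, for equal lengths, to the multi-row optimum.

### 2.2 Links, Ties and Columns

Given a layout, number the departments so that $x_1\le\dots\le x_n$. Give the *link* between $k$ and $k+1$ the weight $w_k=\sum_{i\le k<j}c_{ij}$. For any other layout $x'$, the triangle inequality yields
$$\operatorname{cost}(x)=\sum_kw_k(x_{k+1}-x_k),\qquad \operatorname{cost}(x')\le\sum_kw_k|x'_{k+1}-x'_k|.\tag{1}$$

In our lower bounds, certain pairs of departments are declared *tied*. A layout *respects the ties* if each tied pair has a common center. Large weights enforce ties.

**Lemma 1** *Suppose that some layout respecting the ties costs at most $\Gamma_0$, and that every layout respecting the ties with $s$ space-free rows costs at least $\Gamma_1$. If a sufficiently large number is added to the weight of each tied pair, then $v_0\le\Gamma_0$ and $v_s\ge\Gamma_1$.*

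**Proof.** The cost of a layout respecting the ties does not change. Fix a row assignment and an order of all centers. The corresponding layouts with $s$ space-free rows form a polyhedron in the nonnegative orthant, on which the cost is linear and nonnegative. Hence $v_s$ is attained in a finite set of vertices that does not depend on the weights. Each vertex violating a tie costs at least $\Gamma_1$ once the added number is large enough. $\square$

A *pillar* is a set of $m$ mutually tied departments of length 1. It occupies all rows. We *join* two sets of departments with weight $c$ by giving this weight to one pair of representatives. Weights that are not mentioned are zero.

The next lemma extends the grid property of [3, 10] by the usual random threshold argument.

**Lemma 2** *Let all lengths be 1. Every layout can be replaced by one of no greater cost in which all left endpoints are integers. Space-free rows and common centers are preserved.*

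**Proof.** Replace each left endpoint $y_i$ by $\lfloor y_i+U\rfloor$, with a single $U$ uniform on $[0,1)$. Integer endpoints stay fixed, and differences of at least 1 remain at least 1. Every distance is preserved in expectation. $\square$

Such a layout is a sequence of *columns* of heights $b_1,b_2,\dots\le m$. We use two observations.

- **(C1)** If $\min\{b_k,s\}$ is nonincreasing in $k$, then filling each column from row 1 upward makes rows $1,\dots,s$ space-free.
- **(C2)** If $s$ rows are space-free, then every column to the left of a pillar has height at least $s$.

## 3 Departments of Arbitrary Length

The main result of this section is $\rho(2,1)=3$. We prove the upper bound, show by construction that it is tight, and then treat the remaining values of $m$ and $s$.

### 3.1 Confining the Spaces to the Shorter of Two Rows

A first attempt is to move all inclusion-maximal intervals to row 1 and pull them apart. This is too expensive when two of them almost coincide, so we align such pairs with a suitable probability.

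**Theorem 3** *Every double-row layout can be transformed in polynomial time into a layout of at most three times its cost in which row 1 is space-free and row 2 lies within the span of row 1. In particular, $\rho(2,1)\le3$.*

**Proof.** *Structure of the given layout.* Call a department a *base* if its interval is maximal under inclusion. Of two identical intervals, only one is declared a base. All other departments are *guests*.

No point lies in three intervals. Hence a guest meets exactly one other interval, namely that of the base containing it. Also, when the bases are ordered from left to right, only consecutive bases can meet.

Suppose consecutive bases $i,j$ meet, with $i$ on the left. We call $Z=I_i\cap I_j=(\alpha,\beta)$ their *zone*. A zone meets no third interval, so the zones are pairwise disjoint. The guests of $i$ lie to the left of $Z$, those of $j$ lie to its right, and
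$$x_i<\tfrac12(\alpha+\beta)<x_j.\tag{2}$$
It follows that each base and its guests are consecutive in the order of the centers.

Put $\sigma=2(x_j-x_i)$. This equals $e_i+e_j$, where $e_i=\ell_i-|Z|$ and $e_j=\ell_j-|Z|$ are the two overhangs. Call the pair *close* if $\sigma<|Z|$. For a close pair, (2) gives
$$x_i-\alpha>\tfrac12(|Z|-\sigma),\qquad\beta-x_j>\tfrac12(|Z|-\sigma).\tag{3}$$
So both centers of a close pair lie in its zone. They are therefore consecutive centers, and no base belongs to two close pairs.

*The new layout.* Independently for each close pair, declare it *stacked* with probability $1-\sigma/|Z|$. Form blocks of three kinds.

1. An unstacked base goes to row 1 and its guests go to row 2, with their relative positions unchanged.
2. A stacked pair receives a common center, with a longer member in row 1.
3. Each guest of a stacked base goes to row 1 on its own.

Each block consists of consecutive departments and lies within the span of its member in row 1. Place the blocks side by side in their original order, starting at the origin. The resulting layout $x'$ has the required form.

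*Expected cost.* Number the departments as in (1), and put $d=x_{k+1}-x_k$ and $d'=x'_{k+1}-x'_k\ge0$. We show that $\mathbb E\,d'\le3d$ for every $k$.

If $\{k,k+1\}$ is a close pair, then $d'=0$ when it is stacked and $d'=d+|Z|$ otherwise. Thus
$$\mathbb E\,d'=\frac{\sigma}{|Z|}(d+|Z|)\le d+\sigma=3d.$$

Now suppose that $\{k,k+1\}$ is not a close pair. If $k$ and $k+1$ are in the same block, then $d'=d$. To handle different blocks, define the *core* of a block in the original coordinates. For the three kinds it is, respectively, the interval of the base, the zone of the pair, and the interval of the guest.

For kinds 1 and 3, the new distance from the center of $k$ to the right end of its block equals the old distance from $x_k$ to the right end of the core. For kind 2, $k$ is the right member $j$ of a pair $i,j$, and the new distance exceeds the old one by
$$\tfrac12\max\{\ell_i,\ell_j\}-\left(\tfrac12\ell_j-e_j\right)\le e_i+e_j=\sigma.$$
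The symmetric statements hold for $k+1$. Moreover, the two cores are disjoint, with that of $k$ on the left, unless both blocks are of kind 1 and their bases share a zone.

Hence $d'-d$ is at most the sum of those of the following terms that apply. Write $\Lambda=(x_k,x_{k+1})$.

- **(a)** The term $|Z|$, if $k$ and $k+1$ belong to distinct bases $i,j$ (as the base itself or as a guest) with zone $Z$. This pair of bases is not close, since otherwise it would be $\{k,k+1\}$. The set $\Lambda\cap Z$ contains $(\max\{x_i,\alpha\},\min\{x_j,\beta\})$. By (2) and $\sigma\ge|Z|$, this interval has length at least $|Z|/2$. So the term is at most $2|\Lambda\cap Z|$.
- **(b)** The term $\sigma$, if $k$ belongs to a close pair with zone $Z$ and this pair is stacked. Here $x_{k+1}\ge\beta$. By (3), the expectation of the term is
$$\sigma\left(1-\frac{\sigma}{|Z|}\right)\le|Z|-\sigma\le2(\beta-x_k)=2|\Lambda\cap Z|.$$
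- **(c)** The corresponding term for $k+1$, with the same bound.

The zones in (a), (b) and (c) are distinct and hence disjoint. Therefore $\mathbb E\,d'\le d+2|\Lambda|=3d$, and (1) bounds the expected cost by three times the original cost.

Each $d'$ depends on at most two of the random choices. The method of conditional expectations therefore finds a suitable outcome in polynomial time. $\square$

### 3.2 Tightness of the Factor 3

Our examples consist of pillars and small sets of departments called *gadgets*. In a layout respecting the ties, $N$ pillars divide the half-line into *slots* $0,\dots,N$, numbered from left to right.

A gadget *exposes* an open interval $J$ if $J$ lies within one of its departments outside row 1 and meets none of its other departments. If row 1 is space-free and continues beyond $J$, then some other gadget must fill it there. The next lemma shows that this gadget cannot be very small.

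**Lemma 4** *Consider a layout of $N$ pillars and some gadgets that respects the ties and has row 1 space-free. Suppose each gadget $G$ occupies all $m$ rows at some point $y_G$ and lies within distance $r_G<1$ of that point. Then each gadget lies in a single slot. If a gadget outside slot $N$ exposes $J$, then another gadget $G'$ in the same slot has $r_{G'}\ge|J|/2$.*

**Proof.** The first claim holds because a pillar has length 1 and occupies all rows.

Row 1 is filled up to the last pillar. So the midpoint of $J$ lies in the closure of a department in row 1. This department meets $J$, and hence belongs neither to the exposing gadget nor to a pillar. It belongs to another gadget $G'$ in the same slot. We have $y_{G'}\notin J$, because the exposing gadget occupies a row throughout $J$. Thus $r_{G'}\ge|J|/2$. $\square$

The gadget in the next proof almost triples its cost unless it lies in the last slot or shares a slot with a larger gadget. The difficulty is to keep the gadgets apart using connections of negligible total cost. We place gadgets at many different spacings along a single chain, and show that each level of spacing forces its own detours of that chain. Widely separated periods prevent alignments in a similar way in the work of Bukh and Ma [4] on common subsequences.

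**Theorem 5** $\rho(2,1)=3$.

**Proof.** By Theorem 3, only the lower bound remains. Fix an integer $h\ge2$ and put $\varepsilon=1/h$.

*The gadget.* A gadget of *scale* $\lambda$ and *value* $g$ has departments $A,a,B$ of lengths $4\lambda$, $2\varepsilon\lambda$ and $2\lambda$. The departments $A$ and $a$ are tied, and $c_{AB}=g/\lambda$.

If the tie is respected, then $B$ cannot meet $a$, so $|x_A-x_B|\ge(1+\varepsilon)\lambda$. Placing $B$ next to $a$ attains this bound, with cost $(1+\varepsilon)g$ and width at most $5\lambda$.

Call the gadget *open* if $I_A\cap I_B=\emptyset$. An open gadget costs at least $3g$. Suppose it is not open, say with $x_A<x_B$. Then the leftmost part of $A$ of length $\varepsilon\lambda$ meets no other department of the gadget, and the same holds for the rightmost part of $B$ of that length. One of $A,B$ lies in row 2. So a gadget that is not open exposes an interval of length $\varepsilon\lambda$.

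*The instance.* Build an ordered rooted tree with all leaves at depth $h$, processing the internal nodes in breadth-first order. When node $t$ is reached, let $q_t$ be the number of gadgets created so far. Give $t$
$$K_t=h(q_t+2)$$
children, and create one gadget between each two consecutive children. These are the $K_t-1$ *gadgets of $t$*.

Let $N=2\prod_tK_t$, with the product over the internal nodes. Put $N_{\mathrm{root}}=N$, and put $N_u=N_t/K_t$ for each child $u$ of $t$. All these numbers are integers and at least 2. The gadgets of $t$ have value $g_t=N_t/K_t$. The numbers $N_t$ at each depth sum to $N$, so
$$\sum_{t\text{ internal}}K_tg_t=hN.\tag{4}$$

Put $\Gamma=3hN$ and $\eta=\varepsilon/(4\Gamma+8)$. The $j$-th gadget created has scale $\eta^j$.

Replace each leaf $u$ by $N_u$ pillars. Reading the tree from left to right gives a *chain* consisting of $N$ pillars and all the gadgets, in which no two gadgets are adjacent. Join consecutive members of the chain with weight 12, representing each gadget by its department $A$.

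Lay out the chain in order, with each gadget in its cheapest form. The total width is at most $2N$, so
$$\text{cost}\le(1+\varepsilon)hN+24N=(h+25)N.\tag{5}$$

*Open gadgets.* Now consider any layout that respects the ties and has row 1 space-free. We show that it costs at least $3(h-1)N$, so we may assume that it costs at most $\Gamma$.

A gadget of scale $\lambda$ then has $|x_A-x_B|\le\Gamma\lambda$. Lemma 4 applies with $y_G=x_A$ and $r_G=(\Gamma+2)\lambda$. Every gadget $G'$ created later has $r_{G'}\le\varepsilon\lambda/4$. Consequently:

$(*)$ In each slot other than slot $N$ that contains a gadget, the earliest created gadget is open.

*The cost of the chain.* Give the $k$-th pillar from the left the *rank* $k$, and give a gadget in slot $k$ the rank $k+\frac12$. The distance between consecutive members of the chain is at least the absolute difference of their ranks. Let $P$ be the sum of these differences. The chain then costs at least $12P$.

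For a node $t$, take the part of the chain belonging to its subtree. Extend it by the gadget immediately before it and the gadget immediately after it, where these exist. Let $R_t$ be the smallest closed interval containing the ranks of this extended part. It contains the ranks of $N_t$ pillars, so $|R_t|\ge N_t-1\ge N_t/2$.

Let $t$ be internal. The intervals of two consecutive children both contain the rank of the gadget between them. Hence $R_t$ is the union of the intervals of its children. Retain an inclusion-minimal set of children whose intervals cover $R_t$, and let $f_t$ be the number of children omitted. Then
$$\sum_{u\text{ child of }t}|R_u|-|R_t|\ge\tfrac12f_tg_t.$$
Summed over all internal nodes, the left sides telescope. The extended parts of different leaves share no connection of the chain, so
$$P\ge\sum_{u\text{ leaf}}|R_u|\ge\tfrac12\sum_{t\text{ internal}}f_tg_t.\tag{6}$$

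*The cost of the gadgets.* If three intervals share a point, one of them lies in the union of the other two. By minimality, no point lies in the intervals of three retained children of $t$.

At least $K_t-1-2f_t$ gadgets of $t$ lie between two retained children. These gadgets are in pairwise different slots, since two of equal rank would put that rank in at least three retained intervals. At most $q_t$ of these slots contain a gadget created before those of $t$, and at most one is slot $N$. In each remaining slot the earliest gadget belongs to $t$, and it is open by $(*)$. So the number of open gadgets of $t$ is at least
$$K_t-q_t-2-2f_t=(1-\varepsilon)K_t-2f_t.$$

By (4) and (6), the total cost is at least
$$3\sum_t\big((1-\varepsilon)K_t-2f_t\big)g_t+6\sum_tf_tg_t=3(h-1)N.$$
Together with (5) and Lemma 1, this gives $\rho(2,1)\ge3(h-1)/(h+25)$. Let $h\to\infty$. $\square$

All lengths in this construction are rational. After scaling, the theorem therefore also holds for the integer lengths considered in [10].

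### 3.3 More Rows or More Space-Free Rows

**Theorem 6** *Let $1\le s\le m$. If $s\ge2$ or $m\ge3$, then $\rho(m,s)=\infty$.*

**Proof.** For $s\ge2$, take $m$ departments of distinct lengths with all weights equal to 1. A layout has cost zero exactly when all centers coincide, and then each row holds one department. Thus $v_0=0$. Two departments of different lengths that both start at the origin have different centers, so $v_s>0$.

It remains to treat $m\ge3$ and $s=1$. Fix $q\ge2$ and take $q$ pillars and $q$ gadgets. Gadget $j$ has scale $\lambda=(4q^2)^{-j}$. It contains two long departments $A,B$ of length $q^2\lambda$, with $c_{AB}=1/\lambda$. Each of $A$ and $B$ is tied to its own set of $m-2$ short departments of length $\lambda$. Join $A$ to pillar $j$ with weight 1.

If spaces are allowed everywhere, put $A$ and $B$ in rows 1 and 2, and put the two sets of short departments side by side in the other rows. Then $|x_A-x_B|=\lambda$. Placing each gadget next to its pillar gives total cost at most $2q$.

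Suppose that a layout respects the ties, has row 1 space-free, and costs less than $q^2/2$. In each gadget we then have $|x_A-x_B|<q^2\lambda/2$. So the gadget occupies all $m$ rows at $x_A$ and lies within distance $r_G=q^2\lambda<1$ of $x_A$.

The two sets of short departments of a gadget cannot overlap, because a common point would lie in $2m-2>m$ departments. Hence $|x_A-x_B|\ge\lambda$. The outer end parts of $A$ and $B$ of length $\lambda$ therefore meet no other department of the gadget. Since $A$ and $B$ overlap, one of them is outside row 1. Thus every gadget exposes an interval of length $\lambda$.

Every gadget $G'$ of smaller scale has $r_{G'}\le\lambda/4$. Applying Lemma 4 to the largest gadget in a slot shows that all gadgets lie to the right of all pillars. The $k$-th pillar from the right is then at distance at least $k-\frac12$ from its gadget. The cost is at least $q^2/2$, a contradiction.

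Lemma 1 now gives $\rho(m,1)\ge q/4$ for every $q$. $\square$

For $s\ge2$, the lengths in this proof can be arbitrarily close to one another. For $s=1$, widely different lengths are necessary.

**Lemma 7** *For every $m$, we have $v_1\le(\ell_{\max}/\ell_{\min})\,v_0$, where $\ell_{\max}$ and $\ell_{\min}$ are the largest and smallest lengths.*

**Proof.** Let $v^{=}$ be the (MRFLP) optimum for the same weights and unit lengths. Shrinking departments about their centers preserves feasibility, so $v_0\ge\ell_{\min}v^{=}$.

Take an optimal column layout for unit lengths and delete its empty columns. Restore the true lengths, keeping a common center for each column. Put a longest member of each column in row 1, and let these members abut from the origin. Consecutive centers are at most $\ell_{\max}$ apart, so $v_1\le\ell_{\max}v^{=}$. $\square$

## 4 Departments of Equal Length

In this section all lengths are 1. By (C1), it suffices to merge the low columns of an optimal layout into columns of height between $s$ and $m$, and to move the few leftovers to the right end. Low columns may be far apart, so merging them distorts the layout. Lemma 8 controls this distortion.

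### 4.1 Ordering a Weighted Path into Zero-Sum Sets

Let $\mathcal G$ be a finite abelian group, and consider families of objects labeled by elements of $\mathcal G$. A family is *zero-sum free* if no nonempty subfamily has label sum zero. A nonempty family is *minimal zero-sum* if it has sum zero and no proper nonempty subfamily does.

The *Davenport constant* $D$ of $\mathcal G$ is the least integer such that every zero-sum free family has fewer than $D$ members. Olson [11] proved that, for a prime $p$,
$$D(\mathbb Z_{p^{a_1}}\oplus\dots\oplus\mathbb Z_{p^{a_r}})=1+\sum_{i=1}^r(p^{a_i}-1).\tag{7}$$

**Lemma 8** *Consider a path with vertex labels in $\mathcal G$ and nonnegative edge weights of total $W$. Let $\delta(U)$ be the weight of the edges with exactly one end in $U$. The vertices can be partitioned into minimal zero-sum sets $V_1,\dots,V_q$ and a possibly empty zero-sum free set $V_{q+1}$ such that*
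$$\sum_{k=1}^q\delta(V_1\cup\dots\cup V_k)\le8DW.$$

**Proof.** We use the standard device of rounding each positive weight up to a power of two. This at most doubles $W$. Let $\omega_1<\omega_2<\cdots$ be the distinct resulting weights, so that $\sum_{i\le j}\omega_i\le2\omega_j$. The edges of weight $\omega_j$ form *class $j$*.

*Construction.* In stage $j=1,2,\dots$ we delete the edges of class $j$. The current components are called *pieces*, and the label of a piece is the sum of its vertex labels. We maintain an ordered partition of the pieces into *bundles*. Every bundle is a minimal zero-sum family of pieces, except that the last may be zero-sum free instead. Initially there is one bundle, whose only piece is the whole path.

In stage $j$, treat each bundle $X$ as follows.

1. Scan its new pieces in path order, adding them one at a time to an initially empty buffer.
2. Whenever the buffer contains a nonempty subfamily of sum zero, remove a minimal such subfamily and output it as a bundle.
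3. At the end, output the remaining buffer as a bundle if it is nonempty.

Replace $X$ in the list by its outputs, in the order they were produced.

The buffer is zero-sum free before each insertion. Indeed, by induction any zero-sum subfamily contains the newest piece, so its removal leaves a subfamily of the previous buffer. The buffer therefore never holds more than $D$ pieces. A nonempty final buffer has the same sum as $X$, and this sum is nonzero. So it can occur only for the last bundle, and the invariant is maintained.

After the last stage the pieces are single vertices, and the bundles give the required partition. It remains to bound the weight crossing the *boundaries* between consecutive bundles.

*Stage $j$ creates at most as many boundaries as there are edges of class $j$.* Form a graph on the outputs of $X$, using the edges of class $j$ inside $X$. Suppose this graph is disconnected. Then some component does not contain a final buffer, and so has sum zero. It is a union of old pieces, and thus a proper nonempty zero-sum subfamily of $X$. This contradicts the invariant. The graph is therefore connected, and the number of outputs exceeds the number of its edges by at most one.

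*A boundary created in stage $j$ is crossed by no edge of a class $i>j$.* Such an edge lies inside a piece at the end of stage $j$.

*Every boundary is crossed by at most $2D$ edges of any class $i$.* Let $U$ be the set of vertices before the boundary in the final list. Each edge of class $i$ lies inside a bundle present at the start of stage $i$. The set $U$ splits at most one of these bundles, say $X$. Then $U\cap X$ consists of the first few outputs of $X$ and a possibly empty part of the next output $Y$.

Consider the moment just before $Y$ is output. Pieces of $X$ that were already output lie in $U$, and pieces not yet scanned lie outside $U$. No edge joins these two kinds: either the newest piece is in the buffer and separates them, or the scan is complete. Hence each crossing edge of class $i$ is incident with a piece in the buffer. There are at most $2D$ such edges.

A boundary created in stage $j$ is therefore crossed by weight at most $2D\sum_{i\le j}\omega_i\le4D\omega_j$. Summing over all boundaries gives at most $4D\cdot2W$. $\square$

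### 4.2 The Threshold

**Theorem 9** *If $1\le s\le\lfloor m/2\rfloor+1$, then $s\le\rho^{=}(m,s)\le36s$.*

**Proof.** *Upper bound.* Lemma 7 covers $s=1$, so let $s\ge2$. The hypothesis says that $2s-2\le m$.

By Lemma 2, take an optimal (MRFLP) layout consisting of nonempty columns. View the columns as the vertices of a path. Weight each edge by the total weight of the department pairs that it separates. By (1), the total edge weight is $W=v_0$.

A column of height $b<s$ has *type* $j$ if $j$ is the least integer with $2^jb\ge s$. Then $1\le j\le r:=\lceil\log_2s\rceil$ and $2^{j-1}b\le s-1$, so
$$\frac{s}{2^j}\le b\le\frac{2s-2}{2^j}.$$
Thus any $2^j$ columns of type $j$ have total height between $s$ and $m$.

Let $\mathcal G=\mathbb Z_2\oplus\mathbb Z_4\oplus\dots\oplus\mathbb Z_{2^r}$. By (7), $D<2^{r+1}<4s$. Label each column of type $j$ by the $j$-th unit vector, and each column of height at least $s$ by zero. A minimal zero-sum set is then either a single column of height at least $s$, or exactly $2^j$ columns of one type $j$.

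Apply Lemma 8. Merge each of $V_1,\dots,V_q$ into one column and place these columns in order. Their heights lie between $s$ and $m$. The set $V_{q+1}$ contains fewer than $D$ columns, all of height below $s$. Append them individually in order of nonincreasing height. By (C1), we obtain a layout with $s$ space-free rows.

Departments that shared a column still do. By (1), the new cost is therefore at most the sum, over all boundaries between new columns, of the path weight crossing that boundary. The boundaries after $V_1,\dots,V_q$ contribute at most $8DW$. Each of the fewer than $D$ other boundaries contributes at most $W$. Hence $v_s\le9Dv_0\le36s\,v_0$.

*Lower bound.* Take $s$ single departments, and join each with weight 1 to its own $2q$ pillars. Placing each single department in the middle of its pillars costs $sq(q+1)$ in total.

Now consider a layout that respects the ties and has $s$ space-free rows. By Lemma 2 we may assume that it consists of columns.

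- If all $s$ single departments share a column, then the $2qs$ pillars occupy distinct other columns. The cost is at least $2(1+\dots+qs)\ge q^2s^2$.
- Otherwise each single department is in a column of height below $s$. By (C2), they all lie to the right of all pillars. The cost is at least $1+\dots+2qs\ge q^2s^2$.

Lemma 1 gives $\rho^{=}(m,s)\ge sq/(q+1)$. Let $q\to\infty$. $\square$

With one more space-free row, the price is no longer bounded.

**Theorem 10** *Let $\lfloor m/2\rfloor+2\le s\le m$. Every instance with equal lengths satisfies $v_s\le(2n/m)\,v_0$. For every $q\ge1$ there is an instance with $n=q(m+s-1)$ departments of unit length such that $v_0\le q$ and $v_s\ge q^2$. In particular, $\rho^{=}(m,s)=\infty$.*

**Proof.** Start with an optimal column layout. Repeatedly merge two nonempty columns whose total height is at most $m$. At the end, at most one nonempty column has height at most $m/2$, so there are at most $2n/m+1$ nonempty columns. Sort them by nonincreasing height. By (C1), all rows can be made space-free. Distances that were zero remain zero. Every other distance was at least 1 and is now at most $2n/m$.

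For the lower bound, take $q$ pillars and $q$ sets of $s-1$ mutually tied departments. Join the $j$-th set to the $j$-th pillar with weight 1. Placing each set next to its pillar costs $q$.

Consider a column layout that respects the ties and has $s$ space-free rows. Since $2(s-1)>m$, no two sets share a column. Each set thus forms a column of height $s-1$, and by (C2) all sets lie to the right of all pillars. The cost is at least $(1+\dots+q)+(0+\dots+(q-1))=q^2$. Lemmas 1 and 2 complete the proof. $\square$

**Corollary 11** *For equal lengths, the least number of rows in which spaces must be allowed in order to stay within a factor of $v_0$ independent of the instance is $\lceil m/2\rceil-1$. Spaces in a shortest row alone suffice for this if and only if $m\le4$.*

**Proof.** The first statement follows from Theorems 9 and 10. The number $\lceil m/2\rceil-1$ is at most 1 exactly when $m\le4$. When the columns are filled as in (C1), row $m$ contains the fewest departments. $\square$

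## 5 Summary and Future Research Directions

We determined when rows of a multi-row layout can be kept space-free at bounded loss. For arbitrary lengths this is possible only for one row out of two, and the exact price is 3. For equal lengths it is possible for up to $\lfloor m/2\rfloor+1$ rows, at a price proportional to their number. Our lower bounds apply to every method that puts spaces into a single row, including the one tested in [10]. Our upper bounds allow any number of spaces in the unrestricted rows, so they give no guarantee for a fixed supply of spacing departments.

Three questions remain. First, the constant 36 in Theorem 9 has not been optimized, and we do not know the exact value of $\rho^{=}(m,s)$ for $2\le s\le\lfloor m/2\rfloor+1$. Second, the instances in Theorem 5 are extremely large, so the worst ratio for a given moderate $n$ may be well below 3. Third, for $m\ge3$ and $R=\ell_{\max}/\ell_{\min}$, the price of one space-free row is at most $R$ by Lemma 7, while the construction in Theorem 6 gives a lower bound only of order $\log R/\log\log R$.

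## References

[1] A.R.S. Amaral. The corridor allocation problem. *Computers & Operations Research*, 39(12):3325–3330, 2012.

[2] A.R.S. Amaral. Optimal solutions for the double row layout problem. *Optimization Letters*, 7:407–413, 2013.

[3] M.F. Anjos, A. Fischer, and P. Hungerländer. Improved exact approaches for row layout problems with departments of equal length. *European Journal of Operational Research*, 270(2):514–529, 2018.

[4] B. Bukh and J. Ma. Longest common subsequences in sets of words. *SIAM Journal on Discrete Mathematics*, 28(4):2042–2049, 2014.

[5] J. Chung and J. Tanchoco. The double row layout problem. *International Journal of Production Research*, 48(3):709–727, 2010.

[6] M. Dahlbeck, A. Fischer, and F. Fischer. Decorous combinatorial lower bounds for row layout problems. *European Journal of Operational Research*, 286(3):929–944, 2020.

[7] M. Dahlbeck, A. Fischer, and P. Hungerländer. A study of the relation between the single-row and the double-row facility layout problem. Preprint, Optimization Online, 2020.

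[8] A. Fischer, F. Fischer, and P. Hungerländer. New exact approaches to row layout problems. *Mathematical Programming Computation*, 11:703–754, 2019.

[9] P. Hungerländer and M.F. Anjos. A semidefinite optimization approach to space-free multi-row facility layout. *Les Cahiers du GERAD* G-2012-03, 2012.

[10] P. Hungerländer and M.F. Anjos. A semidefinite optimization-based approach for global optimization of multi-row facility layout. *Les Cahiers du GERAD* G-2014-45, 2014.

[11] J.E. Olson. A combinatorial problem on finite Abelian groups, I. *Journal of Number Theory*, 1:8–10, 1969.
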